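# TIGHT EVALUATION COMPLEXITY OF DETERMINISTIC FIRST-ORDER ACTIVE-SET METHODS FOR SYSTEMS OF NONLINEAR EQUATIONS AND INEQUALITIES WITH LIPSCHITZ CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how much $p$ inequalities add to the cost of finding an $\varepsilon$-stationary point of the least-squares formulation of a nonlinear system. We consider deterministic methods that see all function values, the Jacobian of the equations, and the gradients of only those inequalities that are violated or tight. The Jacobian of the equations is assumed to be bounded and of uniformly full rank. The Hessians of the equations, the Gauss-Newton matrix of every fixed set of inequalities, and the second-order term omitted by the Gauss-Newton model are assumed to be bounded and Lipschitz continuous. Under these assumptions, for every $p\ge1$ and all small $\varepsilon$, the dimension-free worst-case number of evaluations has order exactly $\min\{p^{1/4}\varepsilon^{-7/4},\varepsilon^{-2}\}$. A projected Gauss-Newton trust-region algorithm with a Krylov correction attains this order, and no method of the class improves on it.

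2020 Mathematics Subject Classification. 90C30, 90C60, 65K05.

## 1. Introduction

Systems that mix nonlinear equations and inequalities arise in design problems and in the feasibility phases of optimization codes. Inequalities are generally regarded as the harder part, because the set of violated ones changes from point to point. In this paper we measure that difficulty.

We consider the system

$$F(x)=0,\qquad G(x)\le0,\tag{1.1}$$

where $x\in\mathbb R^n$, $F=(f_1,\dots,f_m)^T$, $G=(g_1,\dots,g_p)^T$, $m\le n$ and $p\ge1$. Inequality $j$ is *active* at $x$ if $g_j(x)\ge0$. Let $W(x)$ be the diagonal 0–1 matrix that marks the active inequalities, and put $y(x)=W(x)G(x)$. Following Dennis, El-Alem, and Williamson [7] and El-Alem, Abdel-Aziz, and El-Bakry [9], we replace (1.1) by

$$\text{minimize }\ \varphi(x)=\tfrac12\|y(x)\|^2\quad\text{subject to } F(x)=0.\tag{1.2}$$

The main result of [9] is that a projected Gauss-Newton trust-region algorithm reaches, after finitely many steps, a point with

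$$\|Z(x)^T\nabla G(x)W(x)G(x)\|+\|F(x)\|\le\varepsilon.\tag{1.3}$$

Here the columns of $Z(x)$ are an orthonormal basis of the null space of $\nabla F(x)^T$. No bound on the number of steps is given. That algorithm accesses the problem only through

$$F(x),\quad \nabla F(x),\quad G(x),\quad \nabla G(x)W(x).\tag{1.4}$$

We call (1.4) an *evaluation*, and we call any procedure that accesses the problem only through evaluations an *active-set method*.

Bounds of order $\varepsilon^{-2}$ are known for first-order constrained optimization [4]. This order is optimal for Gauss-Newton methods when the Jacobian is merely Lipschitz [13]. With Lipschitz Hessians and no constraints, the order falls to $\varepsilon^{-7/4}$ [2, 12], and Zhou [14] proved this optimal. See [5] for manifolds.

Two recent papers treat inequalities. Jiang, He, Li, Hong, and Zhang [11] reach approximate KKT points in $O(\varepsilon^{-7/4})$ operations under a constraint qualification. They use gradients of strictly satisfied constraints, and their constants depend on the number of constraints. Hamaguchi, Marumo, and Takeda [10] show that $\Omega(\varepsilon^{-2})$ evaluations can be necessary for a quadratic objective on a polytope that depends on $\varepsilon$. These results do not determine how the cost depends on the number of inequalities.

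We determine this dependence for deterministic active-set methods. The Hessian of $\varphi$, where it exists, is $\nabla GW\nabla G^T+S$, with

$$S(x)=\sum_j y_j(x)\nabla^2g_j(x).$$

We assume that $\nabla F$ is bounded and has uniformly full rank. We also assume that $F''$, $S$, and the Gauss-Newton matrix of each fixed set of inequalities are bounded and Lipschitz. The worst-case number of evaluations needed to satisfy (1.3), over all dimensions, is then

$$\Theta\big(\min\{p^{1/4}\varepsilon^{-7/4},\ \varepsilon^{-2}\}\big)\tag{1.5}$$

for every $p$ and all small $\varepsilon$ (Theorems 3.7 and 3.11). The constants depend only on the bounds in the assumptions, and no rank condition is placed on $\nabla G$. In particular, acceleration is possible exactly when $p\varepsilon\to0$. The lower bound for bounded $p$ is essentially Zhou's result. Our contribution is the matching pair of bounds for all $p$.

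Our algorithm differs from that of [9]. It keeps the normal and tangential steps, but adds a finite-difference approximation of the omitted curvature on a Krylov space. The approximation is reused for many steps, as in the lazy Hessian methods of [8]. The lower bound comes from a problem that uses the same inequalities over and over, each time in new directions. Section 2 describes the algorithm and Section 3 proves both bounds.

All norms are Euclidean norms or the induced norms of multilinear maps. The vector $v_+$ is the componentwise positive part of $v$, so $y=G_+$. We write

$$P=ZZ^T,\qquad \lambda=-(\nabla F^T\nabla F)^{-1}\nabla F^T\nabla\varphi,\qquad \gamma=P\nabla\varphi=\nabla\varphi+\nabla F\lambda .$$

The first term of (1.3) equals $\|\gamma(x)\|$.

## 2. Algorithmic framework

The algorithm uses a trust-region radius $\delta$, the number $\mu=4p\delta$, a depth $\ell\ge1$, a curvature bound $\Lambda$, and the constant $\kappa$ of the assumptions in Section 3. The parameters are fixed in Section 3.2. The normal step at $x$ is

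$$u(x)=-\nabla F(\nabla F^T\nabla F)^{-1}F,$$

with all functions evaluated at $x$.

The iterations are grouped into *cycles* of $2p$ trial steps. Let $z$ be the first point of a cycle and $\mathcal T$ the null space of $\nabla F(z)^T$. The cycle maintains three objects:

- a set $I$ of inequalities that have been seen active;
- a $p\times n$ matrix $A$, whose $j$th row is a recorded gradient of $g_j$ if $j\in I$ and is zero otherwise;
- a subspace $V\subset\mathcal T$.

To *record $j$ at $x$* means to add $j$ to $I$, store $\nabla g_j(x)^T$ in $A$, and add $P(z)\nabla g_j(x)$ to $V$.

The omitted curvature is represented by a symmetric operator $B$ on $\mathcal T$, which is computed on demand. We store orthonormal vectors $q_1,q_2,\dots$ and their images under $B$. If $Bv$ is needed for a vector $v$ outside the span of $q_1,\dots,q_{i-1}$, let $q_i$ be the normalized component of $v$ orthogonal to that span. We evaluate at $z'=z+t_iq_i$, where $t_i=\delta/i$, and set

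$$\hat b_i=t_i^{-1}P(z)\Big[\sum_{j\text{ active at }z\text{ and }z'}y_j(z)\big(\nabla g_j(z')-\nabla g_j(z)\big)+\big(\nabla F(z')-\nabla F(z)\big)\lambda(z)\Big],$$

$$Bq_i=\hat b_i+\sum_{k<i}\big(q_i^TBq_k-q_k^T\hat b_i\big)q_k.\tag{2.1}$$

At the current point $x$, put $b=P(z)\gamma(x)$ and

$$D(t)=\tfrac12\|(G(x)+t)_+\|^2-\tfrac12\|y(x)\|^2-y(x)^Tt .$$

Then $D(0)=0$, $\nabla D(0)=0$, and $\nabla D$ is 1-Lipschitz. The model on $\mathcal T$ is

$$\mathcal M(s)=b^Ts+D(As)+\tfrac12s^TBs.\tag{2.2}$$

Let $\mathcal K_j=V+BV+\dots+B^jV$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal K_j\ominus\mathcal K_{j-1}$, where $\mathcal K_{-1}=\{0\}$, and let $\Pi$ be the projector onto $\mathcal K_\ell$. We penalize the deep layers of $\mathcal K_\ell$ by means of

$$\Sigma=\sum_{j=0}^{\ell}\sigma_j\Pi_j,\qquad \sigma_j=\frac{16\Lambda}{(\ell+1-j)^2},\qquad \sigma=\sigma_0 .$$

The tangential step $s$ is chosen as follows. If some unit vector $d\in\mathcal K_\ell\ominus V$ has $d^TBd\le-\sigma$, take $s=\delta d$. Otherwise take any $s\in\mathcal K_\ell$ with $\|s\|\le\delta$ such that

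$$\mathcal M(s)+\tfrac12s^T\Sigma s\le0,\quad\text{and either }\ \|s\|=\delta\ \text{ or }\ \|\Pi\nabla\mathcal M(s)+\Sigma s\|\le\sigma\delta.\tag{2.3}$$

Gradient descent on the penalized model, started at $0$ and stopped if it reaches the boundary, finds such a step without further evaluations.

**ALGORITHM 2.1**

**STEP 0** (approach the equations). Set $x=x_0$. While $\|F(x)\|>\mu\delta^2$, replace $x$ by $x+\min\{1,(\kappa^3\|F(x)\|)^{-1}\}u(x)$.

**STEP 1** (open a cycle). Set $z=x$, $I=\emptyset$, $A=0$, $V=\{0\}$, and discard the stored products. Record at $z$ every inequality active there.

**STEP 2** (stopping test). If (1.3) holds at $x$, stop.

**STEP 3** (trial step). Add $b$ to $V$. Compute $B$ on $\mathcal K_\ell$ and the tangential step $s$. Set $x^+=x+s+u(x+s)$.

**STEP 4** (acceptance). If every inequality active at $x^+$ belongs to $I$, set $x=x^+$. Otherwise keep $x$, and record at $x^+$ each active inequality that is not in $I$.

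**STEP 5.** If the cycle has made $2p$ trial steps, go to Step 1. Otherwise go to Step 2.

When $p\varepsilon$ is not small we use *plain steps* instead. In this variant, Step 0 is run until $\|F(x)\|\le\delta^2$. Then $x$ is replaced by $x+s+u(x+s)$, with $s=-\delta\gamma(x)/\|\gamma(x)\|$, until (1.3) holds.

## 3. Convergence analysis

Let $\Omega$ be an open convex set containing all points at which the method evaluates, and let $\kappa\ge1$. We assume the following on $\Omega$.

**(A1)** $F$ and $G$ are twice continuously differentiable, $\|F(x_0)\|\le\kappa$, and $\|y(x_0)\|\le\kappa$.

**(A2)** The least singular value of $\nabla F$ is at least $1/\kappa$. The derivatives $F'$ and $F''$ have norm at most $\kappa$, and $F''$ is $\kappa$-Lipschitz.

**(A3)** For every constant diagonal 0–1 matrix $\bar W$, the matrix $\nabla G\bar W\nabla G^T$ has norm at most $\kappa$ and is $\kappa$-Lipschitz. The same is true of $S$.

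These conditions hold for some $\kappa$ under the assumptions of [9] together with Lipschitz continuity of the Hessians. Assumption (A3) asks for less, since it does not bound the Hessians $\nabla^2g_j$ themselves.

In Sections 3.1 and 3.2, the constants $K_i$ and those implied by $O(\cdot)$ depend only on $\kappa$ and can be computed from it.

### 3.1. Important lemmas

Along a segment $x_t=x+td$, the function $y_j(x_t)$ is Lipschitz in $t$, with derivative satisfying $|y_j'|\le|\nabla g_j(x_t)^Td|$. For almost every $t$,

$$\frac{d}{dt}\nabla\varphi(x_t)=\sum_jy_j'\,\nabla g_j(x_t)+S(x_t)d.\tag{3.1}$$

Hence $y$ and $\nabla\varphi$ are $O(1)$-Lipschitz. By (A2), $P$ and $(\nabla F^T\nabla F)^{-1}\nabla F^T$ are bounded and $O(1)$-Lipschitz. Consequently, wherever $\varphi=O(1)$, the vectors $\nabla\varphi$, $\gamma$ and $\lambda$ are $O(1)$, and $\lambda$ is $O(1)$-Lipschitz.

**LEMMA 3.1.** *Let (A1)–(A3) hold and let $0<t\le1$. The iteration of Step 0 reaches $\|F\|\le t$ within $O(\log(2/t))$ evaluations, at a point where $\varphi\le K_0$.*

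**PROOF.** Put $a=\kappa^3\|F\|$. We have $\|u\|\le\kappa\|F\|$. By Taylor's formula, a step takes $a$ to at most $a-\frac12$ if $a\ge1$, and to at most $a^2/2$ if $a<1$. The step has length at most $\min\{1,a\}$. This gives the count and shows that the total length is $O(1)$. Since $y$ is Lipschitz, the bound on $\varphi$ follows. □

The rows of $A$ come from different points. The next lemma shows that this costs no factor depending on $p$, provided the points lie on a short connected set.

**LEMMA 3.2.** *Let (A1) and (A3) hold. Let $\Gamma\subset\Omega$ be a connected finite union of segments of total length at most $L$. For each $j$, let $a_j$ and $a_j'$ be values of $\nabla g_j$ at arbitrary points of $\Gamma$. Then, for all unit vectors $v$ and $w$,*

$$\sum_j(a_j^Tv)^2\le\kappa+2\kappa L,\qquad \sum_j|a_j^Tv|\,|(a_j-a_j')^Tw|\le28\kappa L.\tag{3.2}$$

**PROOF.** Put $\alpha_j=\nabla g_j^Tv$ and differentiate along a segment at unit speed. At a given point, apply (A3) once to the indices with $(\alpha_j^2)'>0$ and once to the others. This gives $\sum_j|(\alpha_j^2)'|\le2\kappa$.

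Since $|(\alpha_j|\alpha_j|)'|=|(\alpha_j^2)'|$, the oscillations over $\Gamma$ of the functions $\alpha_j|\alpha_j|$ sum to at most $2\kappa L$. The same holds for the functions $\alpha_j^2$, which proves the first bound.

Put $e_j=a_j-a_j'$. All real $\alpha,\beta$ satisfy $|\alpha||\alpha-\beta|\le2\big|\alpha|\alpha|-\beta|\beta|\big|$. Therefore, for every vector $v$,

$$\sum_j|a_j^Tv||e_j^Tv|\le4\kappa L\|v\|^2.\tag{3.3}$$

For unit $v$ and $w$, let $\pi_j=(a_j^Tv)(e_j^Tw)$ and $\pi_j'=(a_j^Tw)(e_j^Tv)$. Applying (3.3) to $v+w$, $v$ and $w$ gives $\sum_j|\pi_j+\pi_j'|\le24\kappa L$.

Also $\pi_j\pi_j'=(a_j^Tv)(e_j^Tv)(a_j^Tw)(e_j^Tw)$. So (3.3) and the Cauchy-Schwarz inequality give $\sum_j|\pi_j\pi_j'|^{1/2}\le4\kappa L$. The second bound follows from $|\pi_j|\le|\pi_j+\pi_j'|+|\pi_j\pi_j'|^{1/2}$. □

**LEMMA 3.3.** *In the setting of Lemma 3.2, let $L\le1$, $z\in\Gamma$ and $[x,x+d]\subset\Gamma$. Let $I$ contain every index active at $x$ or at $x+d$. Let $A$ have rows $a_j^T$ for $j\in I$ and zero rows otherwise. Then $\|A\|=O(1)$ and*

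$$\nabla\varphi(x+d)-\nabla\varphi(x)=A^T\big(y(x+d)-y(x)\big)+S(z)d+O(L\|d\|),\tag{3.4}$$

$$A^T\big(y(x+d)-y(x)\big)=A^T\nabla D(Ad)+O(L\|d\|),\tag{3.5}$$

$$\varphi(x+d)-\varphi(x)\le\nabla\varphi(x)^Td+D(Ad)+\tfrac12d^TS(z)d+O(L\|d\|^2).\tag{3.6}$$

**PROOF.** The bound on $A$ follows from (3.2). Let $\tilde A$ have rows $a_j^T$ for all $j$, where we take $a_j=\nabla g_j(x)$ for $j\notin I$. By (3.2), for unit $v$,

$$\sum_j|y_j'|\,|(\nabla g_j(x_t)-a_j)^Tv|=O(L\|d\|).$$

Integrating (3.1) therefore gives, for $0\le t\le1$,

$$\nabla\varphi(x_t)-\nabla\varphi(x)=\tilde A^T\big(y(x_t)-y(x)\big)+tS(z)d+O(L\|d\|).\tag{3.7}$$

For $j\notin I$, the function $y_j$ vanishes at both ends of the segment. So the case $t=1$ is (3.4).

Next put

$$e_j(t)=g_j(x_t)-g_j(x)-ta_j^Td=\int_0^t(\nabla g_j(x_{t'})-a_j)^Td\,dt'.$$

By (3.2),

$$\sum_j|a_j^Tv||e_j(t)|=O(L\|d\|\|v\|).\tag{3.8}$$

Since $|y_j(x_t)-(g_j(x)+ta_j^Td)_+|\le|e_j(t)|$, this proves (3.5). It also allows us to replace $y(x_t)-y(x)$ in (3.7) by $\nabla D(t\tilde Ad)$.

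Take the inner product with $d$ and integrate in $t$. We obtain (3.6) with $D(\tilde Ad)$ in place of $D(Ad)$. The difference between these two terms is $\frac12\sum_{j\notin I}(g_j(x)+a_j^Td)_+^2$. For $j\notin I$, both $g_j(x)$ and $g_j(x+d)$ are negative. Hence $(g_j(x)+a_j^Td)_+\le\min\{|a_j^Td|,|e_j(1)|\}$, and (3.8) bounds the difference by $O(L\|d\|^2)$. □

For a cycle that starts at $z$, put $H=S(z)+\sum_i\lambda_i(z)\nabla^2f_i(z)$.

**LEMMA 3.4.** *Let (A1)–(A3) hold, $\delta\le1$ and $\varphi(z)\le K_0$. All products computed in the cycle are exact products with one symmetric operator $B$ on $\mathcal T$. This operator satisfies $\|B-P(z)H|_{\mathcal T}\|=O(\delta)$ and $\|B\|\le K_1$.*

**PROOF.** Apply (3.4) with $\Gamma=[z,z']$. Take the rows at $z'$ for indices active at $z'$, and at $z$ for the other indices active at $z$. Then

$$\nabla\varphi(z')-\nabla\varphi(z)-A^T(y(z')-y(z))$$

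equals the sum over $j$ in the definition of $\hat b_i$. That sum is therefore $t_iS(z)q_i+O(t_i^2)$. Together with (A2), this gives $\hat b_i=P(z)Hq_i+O(\delta/i)$.

Extend the vectors stored during the cycle to an orthonormal basis of $\mathcal T$. For stored $q_i$ and $k\ge i$, set $B_{ki}=B_{ik}=q_k^T\hat b_i$. Let all other entries be those of $H$. This operator agrees with (2.1). Its squared Frobenius distance from $P(z)H|_{\mathcal T}$ is at most

$$2\sum_i\|\hat b_i-P(z)Hq_i\|^2=O(\delta^2).$$

Finally, $\|H\|=O(1)$. □

From now on we take $\Lambda=K_1$.

**LEMMA 3.5.** *Let (A1)–(A3) hold. There are constants $\mu_0\in(0,1]$ and $K_2$, independent of $\ell$, with the following property. If $\mu\le\mu_0$, $\varphi(z)\le K_0$ and $\|F(z)\|\le\mu\delta^2$, then every trial point of the cycle satisfies $\|F(x^+)\|\le\mu\delta^2$. Moreover, every accepted one satisfies*

$$\varphi(x^+)-\varphi(x)\le\mathcal M(s)+K_2\mu\delta^2,\qquad \|\gamma(x^+)\|\le2\|\nabla\mathcal M(s)\|+2K_2\mu\delta.\tag{3.9}$$

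**PROOF.** We show by induction that $\|x^+-x\|\le2\delta$ and $\|F(x^+)\|\le\mu\delta^2$.

A cycle has at most $2p$ trial steps, so $[x,x+s]$ lies within distance $\mu$ of $z$. Since $\nabla F(z)^Ts=0$, we get $\|F(x+s)\|=O(\mu\delta)$. Hence $u=u(x+s)$ is $O(\mu\delta)$, and $\|F(x^+)\|\le\frac\kappa2\|u\|^2=O(\mu^2\delta^2)$. Both claims follow if $\mu_0$ is small.

Now let the step be accepted, and put $d=s+u$. The segments $[x,x^+]$ of the trial steps made so far, including this one, form a connected set. This set has length at most $4p\delta=\mu$. It contains $z$ and every point at which a row was recorded. Also, $I$ contains the indices active at $x$ and at $x^+$. So Lemma 3.3 applies with $L=\mu$.

Let $\mathcal L=\varphi+\lambda(x)^TF$, with the multiplier frozen at $x$, so that $\nabla\mathcal L(x)=\gamma(x)$. On $[x,x^+]$, the Hessian of $\lambda(x)^TF$ is within $O(\mu)$ of $\sum_i\lambda_i(z)\nabla^2f_i(z)$. Lemma 3.3 and the bound $u=O(\mu\delta)$ give

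$$\mathcal L(x^+)-\mathcal L(x)\le\gamma(x)^Td+D(As)+\tfrac12s^THs+O(\mu\delta^2),\tag{3.10}$$

$$\nabla\mathcal L(x^+)=\gamma(x)+A^T\nabla D(As)+Hs+O(\mu\delta).\tag{3.11}$$

We have $\gamma(x)^Ts=b^Ts$. Since $P(x+s)u=0$,

$$\gamma(x)^Tu=\gamma(x)^T(P(x)-P(x+s))u=O(\mu\delta^2).$$

At both $x$ and $x^+$, $\mathcal L-\varphi=O(\mu\delta^2)$. With Lemma 3.4 and $\delta\le\mu$, inequality (3.10) becomes the first bound in (3.9).

By (3.11), $P(z)\nabla\mathcal L(x^+)=\nabla\mathcal M(s)+O(\mu\delta)$. Write $\nabla\mathcal L(x^+)=\gamma(x^+)+\nu$, where $P(x^+)\nu=0$. Since $\nabla\mathcal L(x^+)=\gamma(x)+O(\delta)$,

$$\nu=(P(x)-P(x^+))\gamma(x)+O(\delta)=O(\delta).$$

It follows that $P(z)\nu=(P(z)-P(x^+))\nu=O(\mu\delta)$. Thus $P(z)\gamma(x^+)=\nabla\mathcal M(s)+O(\mu\delta)$.

For small $\mu_0$ we have $\|P(z)-P(x^+)\|\le\frac12$, and so $\|\gamma(x^+)\|\le2\|P(z)\gamma(x^+)\|$. This gives the second bound. □

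The next proof uses the localization identity behind decay estimates for Schrödinger operators (see [6]).

**LEMMA 3.6.** *If $\|B\|\le\Lambda$, the tangential step satisfies $\mathcal M(s)\le-\frac12\sigma\delta^2$ or $\|\nabla\mathcal M(s)\|\le12\sigma\delta$.*

**PROOF.** The space $V$ contains $b$ and the projected rows of $A$. So a negative curvature step has $b^Ts=0$ and $As=0$, and it satisfies the first alternative. A step satisfying (2.3) with $\|s\|=\delta$ also satisfies the first alternative, because $\sigma_j\ge\sigma$.

In the remaining case, $B\succeq-\sigma$ on $\mathcal K_\ell\ominus V$, and $r=\Pi\nabla\mathcal M(s)+\Sigma s$ has norm at most $\sigma\delta$. Put

$$s_j=\Pi_js,\qquad t=\|\Sigma s\|,\qquad \chi_j=\sqrt{\sigma_j}-\sqrt\sigma,\qquad Y=\sum_j\chi_j\Pi_j .$$

Since $\chi_0=0$, both $Ys$ and $Y^2s$ lie in $\mathcal K_\ell\ominus V$. Moreover, $\nabla\mathcal M(s)-Bs\in V$ and $\chi_j^2\le\sigma_j$. Therefore

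$$(Y^2s)^T(B+\Sigma)s=(Y^2s)^Tr\le\sigma\delta t.\tag{3.12}$$

By symmetry of $B$, $\Pi_iB\Pi_j=0$ whenever $|i-j|>1$. Hence

$$(Y^2s)^TBs=(Ys)^TB(Ys)+\sum_{j<\ell}(\chi_{j+1}-\chi_j)^2s_j^TBs_{j+1}.$$

The definition of $\sigma_j$ gives $(\chi_{j+1}-\chi_j)^2=\sigma_j\sigma_{j+1}/(16\Lambda)$. So the last sum has absolute value at most $t^2/16$. Substituting in (3.12),

$$\sum_j(\sigma_j-\sigma)\chi_j^2\|s_j\|^2\le t^2/16+\sigma\delta t .$$

By considering the cases $\sigma_j\ge4\sigma$ and $\sigma_j<4\sigma$, we see that $(\sigma_j-\sigma)\chi_j^2\ge\frac3{16}(\sigma_j^2-16\sigma^2)$. Thus $t^2/8\le3\sigma^2\delta^2+\sigma\delta t$, which gives $t\le(4+\sqrt{40})\sigma\delta$.

The component of $\nabla\mathcal M(s)$ orthogonal to $\mathcal K_\ell$ is that of $Bs_\ell$. Its norm is at most $\Lambda\|s_\ell\|\le t/16$. Hence $\|\nabla\mathcal M(s)\|\le\sigma\delta+\frac{17}{16}t\le12\sigma\delta$. □

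### 3.2. Global convergence theorem

Put $K_3=K_2+1$. Choose $\delta$ so that $200K_3\mu\delta=\varepsilon$, which means

$$\mu=\big(p\varepsilon/(50K_3)\big)^{1/2}.$$

Let $\ell$ be the largest integer for which $\sigma\ge2K_3\mu$. After reducing $\mu_0$ if necessary, the condition $\mu\le\mu_0$ implies

$$\ell\ge1,\qquad \ell=O(\mu^{-1/2}),\qquad \sigma\le8K_3\mu .$$

We use Algorithm 2.1 if $\mu\le\mu_0$. Otherwise we use plain steps, with the radius chosen in the proof below.

**THEOREM 3.7.** *Let (A1)–(A3) hold and let $0<\varepsilon\le1$. The method just described reaches a point satisfying (1.3) after at most*

$$K_4\min\{p^{1/4}\varepsilon^{-7/4},\ \varepsilon^{-2}\}$$

*evaluations, where $K_4$ depends only on $\kappa$.*

**PROOF.** Suppose first that $\mu\le\mu_0$. By Lemmas 3.5 and 3.6, each accepted step satisfies either $\varphi(x^+)\le\varphi(x)-\mu\delta^2$ or

$$\|\gamma(x^+)\|+\|F(x^+)\|\le(192K_3+2K_2+1)\mu\delta\le\varepsilon .$$

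In the second case the algorithm stops. By Lemma 3.1 and induction, the hypotheses of Lemma 3.5 therefore hold in every cycle that makes a trial step.

Each rejection enlarges $I$, so a complete cycle has at least $p$ accepted steps. Since $\varphi\ge0$, there are $O(1+1/(p\mu\delta^2))$ cycles.

During a cycle, at most $3p$ vectors are added to $V$, and each requires at most $\ell+1$ products. Each trial step requires two further evaluations. So a cycle costs $O(p\ell)$ evaluations. As $p\mu\delta^2\le1$, the total is

$$O\big(\ell/(\mu\delta^2)\big)=O(\mu^{1/2}\varepsilon^{-2})=O(p^{1/4}\varepsilon^{-7/4}).$$

This absorbs the cost of Step 0. It is also $O(\varepsilon^{-2})$, because $\mu\le1$.

If $\mu>\mu_0$, then $\varepsilon^{-2}=O(p^{1/4}\varepsilon^{-7/4})$, so it suffices to prove the bound $O(\varepsilon^{-2})$. Consider a plain step from a point with $\|F\|\le\delta^2$ and $\varphi\le K_0$. It has $u=O(\delta^2)$ and $\|F(x^+)\|=O(\delta^4)$, and

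$$\varphi(x^+)\le\varphi(x)-\delta\|\gamma(x)\|+O(\delta^2).$$

Take $\delta=\varepsilon/K_5$ with $K_5$ large. Then the bound $\|F\|\le\delta^2$ is preserved. While (1.3) fails, $\|\gamma\|\ge\varepsilon/2$, so each step reduces $\varphi$ by at least $\delta^2$. The bound follows. □

The bound $O(\varepsilon^{-2})$ for plain steps uses none of the Lipschitz conditions in (A2) and (A3). It therefore holds under the assumptions of [9] alone.

### 3.3. Optimality of the bound

In this section all constants are absolute. The hard problem has $J$ stages. Each stage is a chain of $N$ nodes that must be discovered in order. Once a chain is complete, a clock variable advances and hands the same $2N$ inequalities to the next stage.

Chains of this kind and the rotation argument come from [3]. The idea of lengthening each link by an ill-conditioned quadratic block is taken from [14]. Smooth progress indicators similar to our switches appear in [1].

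Fix nondecreasing $C^\infty$ functions $\theta$ and $\zeta$ with the following properties:

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\zeta(t)=t$ on $[-2,2]$, $\zeta'\le1$, and $\zeta'=0$ outside $[-3,3]$.

Put $\eta(t)=2(t-1)_+^2+2(-t-\frac14)_+^2$ and $h=\eta'$. Then

$$\eta(0)=h(0)=0,\qquad h\le0\ \text{ on }(-\infty,1],\qquad -8\le h(t)-4t\le1.\tag{3.13}$$

We also need a *smooth variant*, in which $h(t)=4t(1-\chi(t))$ and $\eta(t)=\int_0^th$. Here $\chi$ is a $C^\infty$ cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ outside $[-\frac14,2]$. This variant also satisfies (3.13).

Let $N$ be even and let $\ell,J\ge1$. Stage $k$ has three kinds of variables:

- nodes $\xi^k\in\mathbb R^N$;
- link variables $w^k_1,\dots,w^k_{N-1}\in\mathbb R^{\ell-1}$;
- a clock $\tau_k\in\mathbb R$.

Let $X$ collect all these variables, and let $\tau_0=4N$ be a constant. For a link $w_i$, put $v_{i,0}=\xi_i$, $v_{i,\ell}=\xi_{i+1}$, and $v_{i,r}=\sqrt\ell\,w_{i,r}$ for $0<r<\ell$. Define

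$$\mathcal P(\xi,w)=\tfrac32\|\xi\|^2+\tfrac12\sum_{i=1}^{N-1}\Big[\ell\sum_{r=1}^\ell(v_{i,r}-v_{i,r-1})^2-\xi_i^2-\xi_{i+1}^2\Big],$$

$$E(\xi)=-\xi_1-\tfrac32\|\xi\|^2+\sum_i\eta(\xi_i),\qquad \rho(\xi)=N\zeta\Big(\frac{\|\xi\|}N\Big)\frac{\xi}{\|\xi\|},\qquad\rho(0)=0,$$

$$\beta_k=\theta\Big(\frac{\tau_{k-1}}N-2\Big)\Big[1-\theta\Big(\sum_{l\ge k}\theta\Big(\frac{\tau_l}N-1\Big)\Big)\Big],$$

$$T(\xi,\tau)=\sqrt N\,\theta\Big(\frac2N\sum_{i>N/2}\xi_i\Big)\zeta\Big(\frac\tau{\sqrt N}\Big),$$

$$U(\tau)=-C_0\int_0^\tau\theta\Big(\frac{t^2}N-1\Big)\Big[1-\theta\Big(\frac tN-3\Big)\Big]dt .$$

The constant $C_0\ge1$ is chosen in Lemma 3.9. Set

$$\Phi(X)=\sum_{k=1}^J\big[\mathcal P(\xi^k,w^k)+\beta_k^2E(\rho(\xi^k))+U(\tau_k)-T(\xi^k,\tau_k)\big].$$

Let $q(\xi)\in\mathbb R^{2N}$ have the components $2(\xi_i-1)$ and $2(-\xi_i-\frac14)$, and put

$$Q=\sum_k\beta_k\,q(\rho(\xi^k)).$$

Let $\Psi$ be $\Phi$ with the terms $\eta$ removed. In the smooth variant, we instead take $\Psi=\Phi$, omit $Q$, and keep $N$ equal to an absolute constant.

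**LEMMA 3.8.** *At each point at most one $\beta_k$ is nonzero, and $\Phi=\Psi+\frac12\|Q_+\|^2$. For $0\le i\le3$, the $i$th derivatives of $\beta_k$ and $Q$ are $O(N^{-i})$ and $O(N^{1-i})$, respectively. Moreover,*

$$\Psi(0)=0,\qquad\Psi\ge-O(N^2+JN),\qquad\|\Psi''\|=O(\ell^2),\qquad\|\Psi'''\|=O(1/N).$$

**PROOF.** If $\beta_k\neq0$, then $\tau_{k-1}>2N$ and $\tau_l<2N$ for all $l\ge k$. This can hold for only one $k$. Since $\beta_k\ge0$ and $\frac12\|q(\xi)_+\|^2=\sum_i\eta(\xi_i)$, the formula for $\Phi$ follows.

All derivatives of $\beta_k$ vanish wherever $\beta_k$ does. Elsewhere, the inner sum in $\beta_k$ is less than $1$. Because $\theta\ge0$, we have $\theta'^2=O(\theta)$, so the gradient of that sum is $O(1/N)$. Its higher derivatives are diagonal, with entries $O(N^{-i})$. This bounds the derivatives of $\beta_k$.

The $i$th derivative of $\rho$ is $O(N^{1-i})$, uniformly in the dimension. This gives the bounds on $Q$. It also gives the bound $O(N^{2-i})$ for the $i$th derivative of the switched terms of $\Psi$, of which at most one is nonzero at any point.

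The remaining terms act on disjoint blocks of variables. The quadratic form $\mathcal P$ is nonnegative and has Hessian $O(\ell^2)$. The $i$th derivative of $T$ is $O(N^{(1-i)/2})$. Finally, $U\ge-4C_0N$, $U''=O(N^{-1/2})$ and $U'''=O(1/N)$. □

**LEMMA 3.9.** *There are constants $C_0$ and $N_0$, with $N_0$ even, such that the following holds in both variants. If $N\ge N_0$ and $\tau_J=0$, then $\|\nabla\Phi(X)\|>1/24$.*

**PROOF.** Suppose that $\|\nabla\Phi(X)\|\le1/24$. We omit the stage index where possible.

*Eliminating the links.* Put $\pi_{i,r}=\ell(v_{i,r}-v_{i,r-1})$. Then $\partial\Phi/\partial w_{i,r}=\sqrt\ell(\pi_{i,r}-\pi_{i,r+1})$, and the mean of $\pi_{i,r}$ over $r$ is $\xi_{i+1}-\xi_i$. By the Cauchy-Schwarz inequality, each $\pi_{i,r}$ is within $\|\nabla_{w_i}\Phi\|$ of this mean.

Substitute the means for $\pi_{i-1,\ell}$ and $\pi_{i,1}$ in $\partial\Phi/\partial\xi_i$. This changes $\nabla_\xi\Phi$ by at most $2/24$ in norm. Thus, in each stage, the vector with components

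$$3\xi_i-\xi_{i-1}-\xi_{i+1}+\beta_k^2\,\partial_i(E\circ\rho)-\partial_iT,\qquad \xi_0=\xi_{N+1}=0,\tag{3.14}$$

has norm at most $1/8$.

*Bounding the nodes.* Suppose $\xi\ne0$, and take the inner product of (3.14) with $e=\xi/\|\xi\|$. The linear part contributes at least $\|\xi\|$. By (3.13),

$$e^T\nabla E(\rho)\ge-1+\|\rho\|-8\sqrt N\ge-9\sqrt N .$$

In (3.14) this quantity is multiplied by $\beta_k^2\zeta'(\|\xi\|/N)\in[0,1]$. Also $\|\nabla_\xi T\|=O(1)$. For large $N_0$ we conclude that $\|\xi\|\le10\sqrt N<2N$. Hence $\rho$ is the identity near $\xi$, and $E(\xi)=O(N)$.

*Locating the clocks.* By Lemma 3.8, the switched terms contribute at most a constant $C_1$ to $|\partial\Phi/\partial\tau_l|$, and $C_1$ does not depend on $C_0$. They contribute nothing unless $N<\tau_l<3N$. Choose $C_0=C_1+1$.

We have $\partial T/\partial\tau\ge0$, and $U'=-C_0$ on $[N,3N]$. A clock in this interval would give $\partial\Phi/\partial\tau_l\le-1$, so no clock lies there. Let $k\le J$ be the largest index with $\tau_{k-1}>3N$. Then $\tau_l<N$ for all $l\ge k$, and therefore $\beta_k=1$.

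*The chain of stage $k$.* Since $\partial_iT=O(N^{-1/2})$, for large $N_0$ the bound on (3.14) gives

$$|h(\xi_i)-\xi_{i-1}-\xi_{i+1}|\le\tfrac14,\qquad 1\le i\le N,$$

where now $\xi_0=1$ and $\xi_{N+1}=0$. If the smallest node equals $-a<0$, then (3.13) gives $-4a+1\ge h(-a)\ge-2a-\frac14$. So $a\le\frac58$.

If $\xi_{i-1}\ge1$, it follows that $h(\xi_i)\ge1-\frac58-\frac14>0$, and hence $\xi_i>1$. By induction, every node exceeds $1$. Consequently

$$\partial\Phi/\partial\tau_k=U'(\tau_k)-\zeta'(\tau_k/\sqrt N).$$

Both terms are nonpositive. The second equals $-1$ if $|\tau_k|\le2\sqrt N$. Otherwise the first equals $-C_0$, because $\tau_k<N$. In either case $\partial\Phi/\partial\tau_k\le-1$, a contradiction. □

Order the coordinates stage by stage. Within a stage, use the order $\xi_1,w_1,\xi_2,\dots,\xi_N,\tau$. Make each of the first $N\ell/2$ coordinates of a stage a *group* by itself. The remaining coordinates of the stage, which include its clock and the nodes with $i>N/2$, form one further group. There are $M=J(N\ell/2+1)$ groups in all.

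**LEMMA 3.10.** *Suppose that $X$ vanishes on groups $j,\dots,M$. Then $\nabla\Psi(X)$ vanishes on groups $j+1,\dots,M$. So does $\nabla Q_i(X)$ for every $i$ with $Q_i(X)\ge0$.*

**PROOF.** The form $\mathcal P$ couples only neighboring coordinates, and $U'(0)=0$. The gradient of $T$ is supported on the last group of its stage, and it vanishes if $X$ vanishes on that group.

We have $\partial\beta_k/\partial\tau_l=0$ when $\tau_l=0$. Also, the symmetric matrix $\rho'(\xi)$ maps any vector $v$ into the span of $v$ and $\xi$. Hence the gradient of the $k$th switched term of $\Psi$ is supported on the support of $X$ together with the coordinate $\xi_1^k$. That coordinate occurs only if $\beta_k\ne0$, which requires $k=1$ or $\tau_{k-1}\ne0$. This proves the first claim.

If every $\beta_k$ vanishes, then $Q'(X)=0$. If $\beta_k>0$, a component of $Q$ can be nonnegative only when its node in stage $k$ is nonzero. The gradient of that component is then supported on the support of $X$. □

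In the next theorem, an output point counts as an evaluated point.

**THEOREM 3.11.** *There are absolute constants $\kappa_0,\varepsilon_0,c,C>0$ with the following property. Let $p\ge1$, $m\ge0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge m+C\varepsilon^{-2}$. For every deterministic active-set method, there is a problem (1.1) satisfying (A1)–(A3), with $\kappa=\kappa_0$, $\Omega=\mathbb R^n$ and $x_0=0$, on which (1.3) fails at each of the first*

$$c\min\{p^{1/4}\varepsilon^{-7/4},\ \varepsilon^{-2}\}$$

*evaluated points. If the first three derivatives of $G$ are also required to be bounded by $\kappa_0$, the same statement holds with*

$$c\min\{\varepsilon^{-7/4}+p^{2/5}\varepsilon^{-8/5},\ \varepsilon^{-2}\}.$$

**PROOF.** Equations can be added by appending $m$ variables and letting $F$ equal those variables. Unused inequalities can be set equal to $-1$. So we may take $m=0$ and use at most $p$ inequalities.

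*Parameters.* Let $\varepsilon_0=1/(24N_0)$. If $p>2N_0$, let $N$ be the largest even integer not exceeding $\min\{(p-1)/2,\,1/(24\varepsilon)\}$. Otherwise use the smooth variant with $N=N_0$. In both cases $N$ has the order of $\min\{p,1/\varepsilon\}$. Put

$$\mu=(24N\varepsilon)^{1/2},\qquad\delta=\frac{24\varepsilon}\mu,\qquad r=N\delta,\qquad\ell=\lceil\mu^{-1/2}\rceil,\qquad J=\Big\lceil\frac1{\mu\delta^2N}\Big\rceil .$$

Then $\mu\le r\le1$ and $\mu\delta^2NJ\le2$.

*The problem.* By Lemma 3.8, the function $\psi(x)=\mu\delta^2\Psi(x/\delta)$ satisfies

$$\psi(0)=0,\qquad\psi\ge-C_2,\qquad\|\psi''\|=O(1),\qquad\|\psi'''\|=O(\mu/r)=O(1).$$

Define

$$g_0=\sqrt{2(\psi+C_2)+1},\qquad \hat Q(x)=\sqrt\mu\,\delta\,Q(x/\delta),\qquad\hat G=(g_0,\hat Q).$$

Then $\frac12\|\hat G_+\|^2$ equals $\mu\delta^2\Phi(x/\delta)$ plus a constant. By Lemma 3.9, its gradient has norm greater than $\varepsilon$ wherever the last clock is zero.

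*The assumptions.* A nonnegative function with bounded Hessian has squared gradient bounded by a constant times its value. Hence $\nabla g_0=\nabla\psi/g_0$ is bounded. We also have $g_0\ge1$ and

$$g_0\nabla^2g_0=\nabla^2\psi-\nabla g_0\nabla g_0^T.$$

So the first three derivatives of $g_0$ are bounded, and its contributions to the matrices in (A3) are bounded and Lipschitz.

For $0\le i\le3$, the $i$th derivative of $\hat Q$ is $O(\sqrt\mu\,r^{1-i})$. The contributions of $\hat Q$ to every Gauss-Newton matrix and to $S$ are therefore $O(\mu)$, with Lipschitz constants $O(\mu/r)=O(1)$. Also $\|\hat G(0)_+\|=O(1)$. Thus (A1)–(A3) hold with an absolute constant.

*The rotation.* Let $G(x)=\hat G(R^Tx)$, where $R$ has orthonormal columns, one for each coordinate of $X$. This preserves the assumptions and the norms of gradients.

We construct $R$ while the method runs. When the method asks for its $j$th point, with $j\le M$, choose the columns of group $j$ orthogonal to all earlier columns and to the first $j$ points. This is possible because $M$ and the number of coordinates are $O(\varepsilon^{-2})$.

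In the final problem, $R^T$ maps the $j$th point to a vector that vanishes on groups $j,\dots,M$. By Lemma 3.10, the answer (1.4) at that point depends only on the columns of groups $1,\dots,j$. So the construction is consistent.

The last clock is zero at each of the first $M$ points, and (1.3) fails at all of them. Finally,

$$M\ge\frac{\ell}{2\mu\delta^2}\ge\frac{\mu^{1/2}}{1152\,\varepsilon^2}.\tag{3.15}$$

Since $\mu^{1/2}=(24N\varepsilon)^{1/4}$, this is the first bound.

*Bounded derivatives.* The smooth variant uses only $g_0$, so it gives the term $\varepsilon^{-7/4}$ for every $p$. For $p>2N_0$, repeat the construction with $\mu=(24N\varepsilon)^{4/5}$. Then $r=\mu^{1/4}\ge\mu$, so all the estimates above remain valid. In addition, the first three derivatives of $\hat Q$ are now $O(1)$. Inequality (3.15) gives the order $\min\{p^{2/5}\varepsilon^{-8/5},\varepsilon^{-2}\}$. Taking the harder of the two problems proves the second bound. □

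Theorems 3.7 and 3.11 together prove (1.5) for every fixed $\kappa\ge\kappa_0$.

## 4. Concluding remarks

We have replaced the finite termination result of [9] by the exact order of the number of evaluations for deterministic active-set methods, under (A1)–(A3). Each inequality need be recorded only once per cycle, and the lower bound shows that the resulting factor $p^{1/4}$ cannot be avoided.

For the narrower class in which $G$ also has three uniformly bounded derivatives, our bounds match when $p$ is bounded and when $p$ is at least of order $1/\varepsilon$. We have not closed the gap between these ranges. However, any bound $O(p^a\varepsilon^{-b})$ valid on that class for $1\le p\le1/\varepsilon$ must have $b\ge7/4$ and $a+b\ge2$. So no power law improves on Theorem 3.7 there either.

The lower bound does not cover randomized methods, or methods that see the gradients of strictly satisfied inequalities. The algorithm takes $\kappa$ as an input and assumes exact arithmetic, and its linear algebra is not counted. As in [9], condition (1.3) expresses approximate stationarity for (1.2), and a point satisfying it need not solve (1.1).
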